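# Teaching the Identity: A Filter-Size Threshold for Minimum-Norm CNNs Trained on One Image

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2020) proved that one convolutional layer learns the identity map from a single image whose patches have full rank, and observed that deep networks often fail. We ask how far the guarantee extends when the image is chosen as well as possible. We study zero-padded ReLU networks of depth $L$ with $K\times K$ filters that fit one grayscale image, with pixels in $[0,1]$, at minimum parameter norm. Error is measured in the worst case over test images.

For $K=2,3,4$, an explicit binary image of side $O(L)$ forces the network to be exactly the identity, at every width. For $K\ge5$, large $L$ and sufficient width, every image of side at most $e^{cL}$ fails. Matching bounds show that the smallest image achieving a small fixed error at all widths has side $\Theta(L)$ in the first case and $e^{\Theta(L)}$ in the second. The threshold is arithmetic: 5 is the first prime power with more than one conjugate pair of primitive roots of unity.

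## 1 Introduction

An overparameterized network can fit its data in many ways, and its inductive bias decides among them. Zhang et al. (2020) exposed this bias by training convolutional networks (CNNs) to reproduce a single image. Shallow CNNs learned nearly the identity map, while deep ones returned the training image on every input. Their theory covers one layer. If the patches of the image span the patch space, the error is zero on every test image (their Theorem 2). An image of side $K$ is enough for this.

Does a sufficiently rich image work at every depth? A failed experiment cannot answer this question, because a better image might succeed. We therefore let a teacher who knows the depth and the filter size design the image, and ask how large it must be. The learner returns an interpolant of minimum $\ell_2$ norm. This is the solution selected by vanishing weight decay. For one linear layer it is also the solution found by gradient descent from zero.

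We find that the answer depends sharply on the filter size. With $3\times3$ filters, seven periodic tiles in an image of side $6L+9$ force the identity exactly, however many channels the network has. With $5\times5$ filters, the default of Zhang et al., a wide network needs an image exponentially large in $L$. This holds for arbitrary real pixel values, so no condition on the content of a smaller image can replace the rank condition. In both cases we determine the order of the greatest depth that an $n\times n$ image can teach. It is $n$ for $2\le K\le4$ and $\log n$ for each fixed $K\ge5$.

## 2 Related work

Radhakrishnan et al. (2018) bound from below the depth at which linear convolutional autoencoders can memorize. Nichani et al. (2020) analyze depth in linear convolutional tangent kernels, and Arditi et al. (2026) study which factorization of the identity SGD selects in linear residual networks. For linear CNNs, the bias of the parameter norm is described by Gunasekar et al. (2018) and, for two layers and general filter size, by Jagadeesan et al. (2021).

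The closest work is on bottlenecks in deep ReLU networks. Jacot (2023) shows that, for fixed data and growing depth, fully connected minimizers become nearly rank one. He also shows that rank-one fits of large random samples are expensive. Wen and Jacot (2024) extend the theory to cyclic CNNs whose filters are as large as the input. We borrow three ideas from these papers: the norm controls the Jacobian, near equality in that bound constrains the weights, and finite data can be decoded from a one-dimensional projection. Their results give neither a finite training set that forces the identity nor a failure depth that is uniform over training images, and they do not treat local filters. To our knowledge both results are new here, as is the threshold in $K$.

Our question is one of teaching in the sense of Goldman and Kearns (1995). Our lower bound resembles the problem of distinguishing sceneries by a random walk, where periodic sceneries, defects and Fourier coefficients also appear (Howard, 1996; Matzinger and Lember, 2006). That literature observes a whole trajectory. We need a quantitative bound for one short window observed at one time.

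## 3 Results

A network $\theta$ of depth $L$ computes $h_0=x$ and
$$h_\ell(p)=\sigma\Big(b_\ell+\sum_a W_\ell[a]\,h_{\ell-1}(p+a)\Big),\qquad a\in\{-\lfloor\tfrac{K-1}2\rfloor,\dots,\lfloor\tfrac K2\rfloor\}^2 .$$
Every layer is extended by zero outside the image. The ReLU $\sigma$ is omitted in the last layer, whose output is $f_\theta(x)$. Input and output have one channel, and the *width* is the number of channels in each hidden layer. The *cost* is
$$\|\theta\|^2=\sum_\ell\big(\|W_\ell\|^2+\|b_\ell\|^2\big),$$
the sum of squares of all parameters.

An *interpolant* of $\hat x\in[0,1]^{n\times n}$ satisfies $f_\theta(\hat x)=\hat x$. A chain of identity filters is an interpolant of cost $L$. Hence minimum-norm interpolants exist at every width and cost at most $L$. Like the one-layer guarantee, our error measures cover all bounded test images:
$$\mathrm{MSE}(\theta)=\max_{x\in[0,1]^{n\times n}}\frac{\|f_\theta(x)-x\|_2^2}{n^2},\qquad \mathrm{Err}_\infty(\theta)=\max_{x\in[0,1]^{n\times n}}\|f_\theta(x)-x\|_\infty .$$

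### 3.1 Networks with small filters

For small filters the one-layer guarantee extends to every depth (proof in Appendix B).

**Theorem 1.** *Let $L\ge1$. Suppose that $K\in\{2,3\}$ and $n\ge6L+9$, or that $K=4$ and $n\ge12L+16$. There is an explicit $\hat x\in\{0,1\}^{n\times n}$ such that every interpolant of cost at most $L$, of any width, satisfies $f_\theta(x)=x$ for all $[0,1]$-valued images $x$ of all sizes.*

For $K=3$ the image has a black tile, a white tile, a lattice of dots, and stripes of period 3 in four directions. To see what the stripes do, compare the hidden states of a stripe pattern and of its translate. At every layer their difference has period 3 and mean zero, so it consists of a single conjugate pair of frequencies. The ReLU cannot move the signal to another frequency. The filters must therefore pass all nine frequencies of period 3, and this uses the entire budget $L$.

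### 3.2 Networks with larger filters

A signal of period 5 can travel on either of two pairs of frequencies, so the preceding argument breaks down. No other image of subexponential size repairs it (proof in Appendices C and D).

**Theorem 2.** *There are absolute constants $c\in(0,\frac12)$ and $L_0$ with the following property. Let $L\ge L_0$, and suppose that*

*(a) $K\ge5$ and $n\le e^{cL}$, or*

*(b) $K\ge2$ and $n\le cL$.*

*Then for every $\hat x\in[0,1]^{n\times n}$ and every width at least $\max(3,n^2)$, every minimum-norm interpolant satisfies*
$$\mathrm{MSE}(\theta)\ge c,\qquad \mathrm{Err}_\infty(\theta)\ge\tfrac12-e^{-cL}.$$

For comparison, a constant gray output has $\mathrm{Err}_\infty=\frac12$.

Part (b) shows that Theorem 1 has the right order. It uses the mechanism that Zhang et al. observed, in which the network draws the image starting from the boundary.

Part (a) is the main result. Its proof uses the unit-norm filter proportional to
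$$(4000,\ 0,\ 19,\ 35,\ 20).$$
This filter amplifies constants and, for every prime power $q$, some frequency of order exactly $q$. We show that any image can be recoded so that the filter amplifies all the information needed to recover it. The gain lets the other layers shrink, and the cost drops to $(1-\delta)L$. A network that cheap contracts volume exponentially and cannot be close to the identity.

### 3.3 Varying the size of the training image

An exponentially large image is sufficient for every filter size (proof in Appendix E).

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $K\ge2$, $L\ge1$, $0<\varepsilon<\frac12$ and $n\ge(K^L/\varepsilon)^{CK^2}$. For some $\hat x\in[0,1]^{n\times n}$, every interpolant of cost at most $L$, of any width, has $\mathrm{Err}_\infty(\theta)\le\varepsilon$.*

Let $n_K(L,\varepsilon)$ be the smallest side of an image whose minimum-norm interpolants, at all widths, have MSE at most $\varepsilon$. The three theorems give the following classification.

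**Corollary.** *For fixed $K$ and fixed $\varepsilon\in(0,c)$, as $L\to\infty$,*
$$n_K(L,\varepsilon)=\begin{cases}\Theta(L),&K=2,3,4,\\ e^{\Theta(L)},&K\ge5.\end{cases}$$

## 4 Conclusions

We determined the order of the depth up to which one image can teach the identity to minimum-norm CNNs of all widths. Enlarging the filters from $4\times4$ to $5\times5$ reduces this depth from linear to logarithmic in the side of the image.

The results concern global minimizers of the norm, nonnegative grayscale images and worst-case error. They do not describe the trajectory of gradient descent. Our constant $c$ is also very small, so Theorem 2 does not predict the depths observed on MNIST. Two questions remain: whether Theorem 3 holds with zero error when $K\ge5$, and how small the width in Theorem 2 can be.

## A Standard facts

Throughout, $N=n^2$, and constants in $O(\cdot)$ are absolute.

**(F1) Volume.** Let $\mathrm{vol}_k(M)$ be the product of the $k$ largest singular values of $M$. It is submultiplicative, and $\mathrm{vol}_k(M)^2\le(\|M\|_F^2/k)^k$. Suppose $\Phi:\mathbb R^k\to\mathbb R^k$ is composed of affine maps with linear parts $M_\ell$ and of coordinatewise ReLUs or clippings. On each affine piece the nonlinearities contribute diagonal 0/1 matrices. Hence $\Phi$ expands volume by a factor of at most $\prod_\ell\mathrm{vol}_k(M_\ell)$.

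**(F2) Consequences of Brouwer's theorem.** Let $\Phi$ be continuous. If $\|\Phi(u)-u\|_\infty\le t<\frac12$ on $[0,1]^k$, then the image of the cube contains $[t,1-t]^k$. If $\langle\Phi(u)-y,u\rangle>0$ on the boundary of a ball centered at 0, then the image of the ball contains $y$.

**(F3) Kashin (1977).** For each $\lambda\in(0,1)$ there is $\kappa>0$ such that every $\mathbb R^N$ has a subspace of dimension $\lceil\lambda N\rceil$ on which $\|u\|_1\ge\kappa\sqrt N\|u\|_2$.

**(F4) Fine and Wilf (1965).** Two sequences on $\mathbb Z$ with periods $k$ and $k'$ that agree at $k+k'$ consecutive places are equal.

**(F5) Random projection.** Given fewer than $N^2/2$ vectors $v\in\mathbb R^k$, some $\xi\in[0,1]^k$ satisfies $|\langle\xi,v\rangle|\ge\|v\|_\infty/N^2$ for all of them. Indeed, take $\xi$ uniform and condition on all coordinates except one where $|v|$ is largest. Each inequality then fails with probability at most $2/N^2$.

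## B Proof of Theorem 1

Let $d=K^2$. Running $\theta$ with circular convolutions on $\mathbb Z_K^2$ gives a map $F:\mathbb R^d\to\mathbb R^d$ that commutes with translations. Let $M_\ell$ be the matrix of its $\ell$th layer. The offsets are distinct modulo $K$, so each weight occurs exactly $d$ times in $M_\ell$, and $\|M_\ell\|_F^2=d\|W_\ell\|^2$. Put
$$V(\theta)=\prod_\ell\mathrm{vol}_d(M_\ell).$$

A *tile* of a pattern $u\in[0,1]^{\mathbb Z_K^2}$ is a square of side $(K-1)L+K$ filled periodically with $u$. Some $K\times K$ block has its whole receptive field inside the tile. So if $\theta$ interpolates an image containing this tile, then $F(u)=u$.

Write $e_p$ for the standard basis patterns. Call $\hat x\in[0,1]^{n\times n}$ *anchored* if it contains tiles of $\mathbf 0$, $\mathbf 1$ and $e_0$, and $\hat x(1,1)=\hat x(n,n)=1$.

**Lemma 1.** *Let $\theta$ interpolate an anchored image, with $\|\theta\|^2\le L$ and $V(\theta)\ge e^{-\beta^2/2}$, where $0\le\beta\le1/L$. Then for every $[0,1]$-valued image $x$ of any size,*
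$$\|f_\theta(x)-x\|_\infty=O\big(KL^{3/2}(2K)^L\sqrt\beta\big).$$

**Proof of Theorem 1.** Use tiles of $\mathbf 0,\mathbf 1,e_0$. For each conjugate pair of nontrivial characters $\omega$ of $\mathbb Z_K^2$, add a tile of the indicator of $\ker\omega$. This gives $6,7,12$ tiles for $K=2,3,4$. Place them in a grid of $9,9,16$ cells respectively, avoiding the first and last corner cells. Set all other pixels to 1. The image is anchored, so by Lemma 1 with $\beta=0$ it suffices to prove $V(\theta)\ge1$.

The Fourier transform splits $M_\ell$ into $d$ blocks $\widehat W_\ell(\omega)=\sum_aW_\ell[a]\omega(a)$. Therefore
$$\mathrm{vol}_d(M_\ell)\ge\prod_\omega\|\widehat W_\ell(\omega)\|_{\rm op}.$$
We show that $\prod_\ell\|\widehat W_\ell(\omega)\|_{\rm op}\ge1$ for every $\omega$.

Let $\omega$ have order $q\in\{2,3,4\}$, and let $q_0$ be the prime dividing $q$. Choose $s$ with $\omega(s)=e^{2\pi i/q_0}$. Let $u$ be the indicator of $\ker\omega$ and let $u'=u(\cdot+s)\ne u$. Both are fixed by $F$.

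Every hidden state of $u$ is invariant under translation by $\ker\omega$, so its Fourier expansion involves only powers $\omega^j$. Subtracting the hidden state of $u'$ multiplies the $j$th coefficient by $1-\omega(s)^j$. This leaves only those $j$ coprime to $q$, namely $j\equiv\pm1$.

The blocks at $\omega$ and $\bar\omega$ have equal norms, and the ReLU is 1-Lipschitz. Hence
$$\|u-u'\|=\|F(u)-F(u')\|\le\|u-u'\|\prod_\ell\|\widehat W_\ell(\omega)\|_{\rm op}.$$
For the trivial character use $u=\mathbf 1$ and $u'=\mathbf 0$, whose hidden states are constant in space. ∎

**Proof of Lemma 1.** *The layers are nearly partial isometries.* Let $s_{\ell i}$ be the singular values of $M_\ell$ in decreasing order. Since $(s-1)^2\le s^2-1-2\log s$,
$$\sum_\ell\Big(\sum_{i\le d}(s_{\ell i}-1)^2+\sum_{i>d}s_{\ell i}^2+d\|b_\ell\|^2\Big)\le d\|\theta\|^2-dL-2\log V\le\beta^2 .$$
Thus $\|M_\ell\|_{\rm op}\le1+\beta$, $\|M_\ell\|_F\le\sqrt d+\beta$ and $\sqrt d\,\|b_\ell\|\le\beta$.

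*The weights are nearly nonnegative.* Delete the biases, and let $g_\ell(u)$ be the resulting states on $\mathbb Z_K^2$. Any run of consecutive layers is $e^{L\beta}$-Lipschitz, so $\|g_L(u)-F(u)\|=O(L\beta)$. All patterns in $\{\mathbf 0\}\cup\{e_p\}$ are fixed by $F$. For two such patterns, apply the Lipschitz bound before and after layer $\ell$ to get
$$\|g_\ell(u)-g_\ell(u')\|=\|u-u'\|+O(L\beta).$$

For $\ell<L$ let $H_\ell$ have columns $g_\ell(e_p)$, and put $H_L=I$. These matrices are entrywise nonnegative. Since $g_\ell(\mathbf 0)=0$, polarization shows that $H_\ell^\top H_\ell-I$ has entries $O(L\beta)$. Moreover,
$$\langle M_\ell H_{\ell-1},H_\ell\rangle=d+O(dL\beta).$$
For $\ell<L$ this follows from $z\sigma(z)=\sigma(z)^2$. For $\ell=L$ it follows from $g_L(e_p)=e_p+O(L\beta)$. Expanding the square gives
$$\|M_\ell-H_\ell H_{\ell-1}^\top\|_F^2=O(d^2L\beta).$$
The negative part of $W_\ell$ therefore has norm $O(K\sqrt{L\beta})$.

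Return to zero padding. Let $f^+$ be the network with all biases and negative weights deleted. A convolution multiplies $\max_p\|h(p)\|$ by at most $K\|W_\ell\|\le2K$. Replacing the layers one at a time, starting from the first, gives
$$\|f_\theta(x)-f^+(x)\|_\infty\le\zeta,\qquad\zeta=O\big(KL^{3/2}(2K)^L\sqrt\beta\big),$$
for all $[0,1]$-valued $x$.

*Almost nothing moves.* Give a path of offsets $(a_L,\dots,a_1)$ the mass $W_L^+[a_L]\cdots W_1^+[a_1]\ge0$. For $x\ge0$, the value $f^+(x)(p)$ is a sum over the paths from $p$ that stay in the image. Each contributes its mass times the value of $x$ at its endpoint.

The tile of $\mathbf 1$ shows that the total mass is at most $1+\zeta$. The pixel $(1,1)$ shows that the paths whose partial sums are all coordinatewise nonnegative have mass at least $1-\zeta$. The pixel $(n,n)$ shows the same for nonpositive partial sums. Only the zero path belongs to both sets, so its mass is at least $1-3\zeta$. It follows that $\|f^+(x)-x\|_\infty\le4\zeta$. ∎

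## C Proof of Theorem 2

A *unit network* has any number of layers, one input and one output channel, and a ReLU after every layer. It has $\|W_\ell\|\le1$ for each $\ell$, and its biases are unrestricted.

**Lemma 2.** *For each $\delta\in(0,1)$ there are $c_\delta>0$ and $L_\delta$ such that, for all $K$, $n$ and widths, the conditions $L\ge L_\delta$ and $\|\theta\|^2\le(1-\delta)L$ imply*
$$\mathrm{MSE}(\theta)\ge c_\delta,\qquad\mathrm{Err}_\infty(\theta)\ge\tfrac12\big(1-(1-\delta)^{L/2}\big).$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, for $K\ge2$ and $L\ge C_0n$, every $\hat x\in[0,1]^{n\times n}$ has an interpolant of width $\max(2,N)$ and cost at most $C_0n$.*

**Lemma 4 (amplifier).** *There are absolute constants $B>\gamma>0$, $c_1>0$, $n_0$ and $m_0$ with the following property. For integers $m\ge m_0$ and $n_0\le n\le e^{c_1m}$, every $\hat x\in[0,1]^{n\times n}$ is mapped to $e^{\gamma m}\hat x$ by some unit network. This network has $1\times5$ filters, at most $3m$ layers, width $N$, and biases of total norm at most $e^{Bm}$.*

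**Proof of Theorem 2.** By Lemma 2, it suffices to exhibit one interpolant of cost at most $(1-\delta)L$, with $\delta$ absolute. Lemma 3 does this when $n\le L/(2C_0)$. This covers (b), and also (a) when $n<n_0$.

For the rest of (a), let $L'=\lfloor L/3\rfloor$ and $m=\lfloor c_2L\rfloor$, with $c_2\le1/9$ a small constant. Lemma 4 applies if $c$ is small in terms of $c_2$ and $L$ is large. Put $s=Bm/L'$ and $s'=(B-\gamma)m/L'$. Stack the following:

1. $L'$ layers that each multiply by $e^{-s}$;
2. the amplifier, with all biases multiplied by $e^{-Bm}$;
3. $L'$ layers that each multiply by $e^{s'}$;
4. identity layers, up to depth $L$.

By positive homogeneity this network maps $\hat x$ to $\hat x$. Choose $c_2$ so that $2s\le1$ and $8B^2m/L'\le\gamma$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the cost is at most
$$L-2L'+1+L'(e^{-2s}+e^{2s'})\le L+1-2\gamma m+\frac{8B^2m^2}{L'}\le L+1-\gamma m .$$
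For large $L$ this is at most $(1-\delta)L$. ∎

**Proof of Lemma 2.** On $n\times n$ images, the matrix of layer $\ell$ has squared Frobenius norm at most $N\|W_\ell\|^2$. By (F1) and the AM–GM inequality, the product of $\mathrm{vol}_k$ over the layers is at most
$$\big((1-\delta)N/k\big)^{kL/2}.\tag{1}$$
Taking $k=N$ and applying (F2) gives $1-2\,\mathrm{Err}_\infty\le(1-\delta)^{L/2}$.

For the MSE, take a subspace $\mathcal E$ from (F3) of dimension $k=\lceil(1-\delta/2)N\rceil$, with orthogonal projection $\Pi$. Let $\mathrm{clip}$ truncate coordinates to $[-\frac12,\frac12]$, and define on $\mathcal E$
$$\Phi(u)=\Pi\big(f_\theta(\tfrac12+\mathrm{clip}\,u)-\tfrac12\big).$$
Suppose that $\mathrm{MSE}\le\kappa^2/64$. On the sphere of radius $r=\sqrt N/\kappa$ we have $\|u\|_1\ge N$. Since $t\cdot\mathrm{clip}\,t\ge|t|/2-1/16$, on this sphere
$$\langle\Phi(u),u\rangle\ge\frac N2-\frac N{16}-\frac N8>\frac N4 .$$
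By (F2), the image of the ball of radius $r$ contains the ball of radius $N/(4r)=\kappa^2r/4$. Comparing volumes using (1) gives $\kappa^2/4\le(1-\delta/2)^{L/2}$, which is false for large $L$. ∎

**Proof of Lemma 3.** Start from two zero channels, and repeat $n$ times
$$g_1(p)\leftarrow g_1(p+(1,0))+1,\qquad g_2(p)\leftarrow g_2(p+(0,1))+1.$$
This costs at most $4n$ and yields $(g_1,g_2)=(n+1-i,\,n+1-j)$ at pixel $(i,j)$. Thus $k=ng_1+g_2$ numbers the pixels by $n+1,\dots,n+N$.

Piecewise linear interpolation gives $\hat x=\sum_{t=n}^{n+N-1}\lambda_t\sigma(k-t)$ with $|\lambda_t|\le2$. Implement this in two layers, scaled by $N^{-2}$ and $N^{-1}$ respectively, at cost $O(1)$. Restore the factor $N^3$ with $O(\log n)$ layers of gain at most 2. Finally, prepend zero layers to reach depth $L$. ∎

## D Construction of the amplifier

Let $w=(w_{-2},\dots,w_2)$ be $(4000,0,19,35,20)$ scaled to unit norm. Put
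$$\nu(j)=\sum_kw_kw_{k+j},\qquad\hat\nu(\varphi)=\sum_j\nu(j)e^{ij\varphi}=\Big|\sum_jw_je^{ij\varphi}\Big|^2 ,$$
and let $\mu=\hat\nu(0)$ and $\rho=8002/8001$.

**Lemma 5.** *We have $\mu>\rho$. For every prime power $q\ge2$, some primitive $q$th root of unity $e^{i\varphi}$ satisfies $\hat\nu(\varphi)\ge\rho$.*

Apply $w$ and then its reversal to a zero-padded row of length $n$. The result is multiplication by the matrix
$$A(p,p')=\sum_{k=1}^nw_{p-k}w_{p'-k}.$$
It satisfies $0\le A(p,p')\le\nu(p-p')$, with equality on the right when $3\le p\le n-2$. Also $A(p,p')\ge\alpha:=w_0^2$ when $|p-p'|\le1$.

Let $Q=\lceil m^{4/5}\rceil$ and $R=4Q$. Extend a binary row $u$ by the symbol $*$ outside $[1,n]$. Its *window* at $p$ is $u[p-R,p+R]$. Two columns are *alike* if their windows have $*$ in the same places. A *test* is a function $E$ from windows to $[0,1]$. Applying it at every column gives a vector $E(u)\in[0,1]^n$.

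**Lemma 6 (separation).** *There is an absolute $n_0\ge2$ such that the following holds for $n\ge n_0$ and all $m$ above an absolute constant. Let $u,v\in\{0,1\}^n$, and let $p,p'$ be alike columns with $u(p)\ne v(p')$. Then some test $E$ satisfies*
$$\big|(A^mE(u))(p)-(A^mE(v))(p')\big|\ge\rho^m/m .$$

For a nonnegative image $h$ and a number $g>0$, extend $g+h$ by zero outside the image. Let $\mathrm{dist}_{h,g}(p,p')$ be the $\ell_\infty$ distance between its horizontal windows of radius $R$ at the pixels $p$ and $p'$. This distance is at least $|h(p)-h(p')|$. It is at least $g$ if the columns of $p$ and $p'$ are not alike.

**Lemma 7 (lookup).** *Let $y\ge0$ be an image with $|y(p)-y(p')|\le\mathrm{dist}_{h,g}(p,p')$ for all pixels $p,p'$. Put $\Gamma=3^{R+2}N^3$. Some unit network with $1\times3$ filters, $R+3$ layers and width $\max(3,N)$ maps $h$ to $y/\Gamma$. It has at most $N+4$ nonzero biases, each of size at most $(2R+1)(g+\max h)+\max y$.*

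Let $X_t$ be the random walk from 0 with step distribution $\nu/\mu$. Its steps are symmetric and lie in $[-4,4]$, and $\nu(4)>0$. Write
$$G(j)=\Pr(X_m=j),\qquad\tau(D)=\Pr\big(\max_{t\le m}|X_t|\ge D\big).$$

**Lemma 8.** *For all large $m$ and all integers $D>2Q$, we have $G(D-Q)\ge5\tau(D)$.*

**Proof of Lemma 4.** *Encoding one pair.* Consider a pair $P=\{p,p'\}$ of pixels in alike columns, with $\Delta_P=|\hat x(p)-\hat x(p')|>0$. Between these two values lies an open interval of length $\eta_P\ge\Delta_P/N$ that contains no pixel value. Threshold $\hat x$ inside this interval.

Apply Lemma 6 to the binary rows containing $p$ and $p'$. Let $y_P$ be $\eta_P$ times the resulting test, evaluated on every row of the thresholded image. With $A$ acting on rows,
$$|(A^my_P)(p)-(A^my_P)(p')|\ge\frac{\Delta_P\rho^m}{Nm}.$$

The image $y_P$ is 1-Lipschitz for $\mathrm{dist}_{\hat x,1}$. Indeed, its values lie in $[0,\eta_P]$. If it differs at two pixels, then either their columns are not alike, or two corresponding entries of their windows lie on opposite sides of the interval. In both cases the distance is at least $\eta_P$.

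*Encoding all pairs.* For each pair $P=\{p,p'\}$, form the vector with entries $(A^my_{P'})(p)-(A^my_{P'})(p')$, indexed by $P'$. Apply (F5) to these vectors and put $y=N^{-2}\sum_P\xi_Py_P$. Then $y$ has values in $[0,1]$, is 1-Lipschitz for $\mathrm{dist}_{\hat x,1}$, and satisfies
$$|(A^my)(p)-(A^my)(p')|\ge\frac{\rho^m}{N^5m}\,|\hat x(p)-\hat x(p')|\tag{2}$$
for all pixels in alike columns.

*The network.* First map $\hat x$ to $y/\Gamma$ by Lemma 7. Next use $2m$ layers that alternate $w$ and its reversal. All signals are nonnegative, so the result is $h=A^my/\Gamma\le\mu^m$.

Put $g=\rho^m/(N^5m\Gamma)$. Then $g\hat x$ is 1-Lipschitz for $\mathrm{dist}_{h,g}$. For alike columns this is (2), and for other columns the distance is at least $g$. A second use of Lemma 7 maps $h$ to
$$\frac g\Gamma\,\hat x=\frac{\rho^m}{m\,9^{R+2}N^{11}}\,\hat x .$$

Choose $c_1$ so that $N^{11}\le\rho^{m/4}$. As $R=o(m)$, the factor exceeds $\rho^{m/2}$ for large $m$. Scale down the last layer to make it exactly $\rho^{m/2}$.

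There are $2m+2R+6\le3m$ layers. The biases have total norm at most $\sqrt{2N+8}\,(4R+3)\mu^m\le\mu^{2m}$ for large $m$. Take $\gamma=\frac12\log\rho$ and $B=2\log\mu$. ∎

**Proof of Lemma 5.** Let $t=1/4000$ and $S(\varphi)=19\cos2\varphi+35\cos3\varphi+20\cos4\varphi$. Then
$$\hat\nu(\varphi)\ge\frac{1+2tS(\varphi)}{1+1986t^2}.$$
The right side exceeds $(1+t)/(1+t/2)=\rho$ whenever $S(\varphi)>\frac12$. We have $S(0)=74$, and direct evaluation gives:

| $q$ | 2 | 3 | 4 | 5 | 7 | 8 | 9 | 11 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $\varphi/2\pi$ | 1/2 | 1/3 | 1/4 | 2/5 | 2/7 | 3/8 | 4/9 | 4/11 | 1/13 |
| $S(\varphi)\ge$ | 4 | 15.5 | 1 | 0.506 | 17.1 | 4.7 | 0.52 | 7.5 | 7.9 |

Since $S$ decreases on $[0,\pi/4]$, the choice $\varphi=2\pi/q$ works for all $q\ge13$. ∎

**Proof of Lemma 6.** Write $\Delta$ for the difference inside the absolute value.

*Case 1: the windows contain $*$.* Such a window determines its column, so $p=p'$. Let $E$ be the indicator of the window of $u$ at $p$. Then $E(u)$ is the $p$th basis vector and $E(v)=0$, so $\Delta=A^m(p,p)$.

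Fix $n_1$ such that the $n_1\times n_1$ matrix $Z=(\nu(i-j))$ has average row sum $\lambda>\rho$. This is possible because $\mu>\rho$. The matrix $Z$ is positive semidefinite with top eigenvalue at least $\lambda$. By the trace, some diagonal entry of $Z^k$ is at least $\lambda^k/n_1$.

Put $n_0=n_1+4$. Then $Z$ is a principal submatrix of $A$ on columns within distance $n_0$ of $p$. Consider paths that spend $n_0$ steps reaching the right column and $n_0$ steps returning. For large $m$ they give
$$A^m(p,p)\ge\alpha^{2n_0}\lambda^{m-2n_0}/n_1\ge\rho^m .$$

*Setup for the other cases.* Translate the rows so that $p$ and $p'$ are both at 0. There is no $*$ in $[-R,R]$, and $u(0)\ne v(0)$.

We use the following comparison. Suppose a row has no $*$ in $[-k-1,k+1]$. Let $y$ and $\bar y$ be complex functions of modulus at most 1 that agree on $|s|<k$. Then
$$\big|\mu^{-m}(A^my)(0)-\mathbb E\,\bar y(X_m)\big|\le2\tau(k).\tag{3}$$
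Indeed, paths that stay in $|s|<k$ contribute equally to both terms. The remaining paths have total weight at most $\tau(k)$ in each.

Define the *words* $U_s=u[s-2Q,s+2Q]$ and $V_s=v[s-2Q,s+2Q]$. Call a word *regular* if it has no $*$ and has a period at most $2Q$. Let $D$ be the least $|s|$ for which $U_s$ or $V_s$ is irregular. It is finite because of the padding.

*Case 2: $D\le2Q$.* Say $U_{s_0}$ is irregular and $|s_0|=D$. This word has no $*$, so it has no period at most $2Q$. Any two of its occurrences in a row are therefore more than $2Q$ apart. Also $V_{s_0}\ne U_{s_0}$, since both words cover position 0.

Let the test at $s$ equal 1 if the word at $s+s_0$ is $U_{s_0}$, and 0 otherwise. Then $E(u)(0)=1$ and $E(v)(0)=0$, and $E(v)$ has at most one nonzero entry in $|s|<Q$. By (3),
$$\mu^{-m}\Delta\ge G(0)-\max_{0<|j|<Q}G(j)-4\tau(Q).$$
Fourier inversion gives
$$G(0)-G(j)=\frac1{2\pi}\int_{-\pi}^\pi(\hat\nu(\varphi)/\mu)^m(1-\cos j\varphi)\,d\varphi .$$
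The integrand is nonnegative, and $\hat\nu(\varphi)/\mu\ge1-8\varphi^2$. The range $|\varphi|\le1/m$ therefore contributes $\Omega(m^{-3})$, uniformly in $0<|j|<Q$. The maximal Azuma–Hoeffding inequality gives $\tau(Q)\le2e^{-Q^2/(32m)}$. Hence $\Delta=\Omega(\mu^m/m^3)$, which exceeds $\rho^m$ for large $m$.

*Setup for $D>2Q$.* By (F4), a regular word has a unique extension to $\mathbb Z$ with period at most $2Q$, and consecutive regular words of a row have the same extension. Thus on
$$I=[-D-2Q+1,\ D+2Q-1]$$
the rows agree with sequences $\bar u\ne\bar v$ of periods at most $2Q$. In particular, (3) applies with $k=D$.

*Case 3: $D>2Q$ and $\tau(D)\le(\rho/\mu)^m/m$.* Suppose first that $\bar v$ is not a translate of $\bar u$. Test whether the central word is regular and extends to a translate of $\bar u$. On $|s|<D$ the test is 1 for $u$ and 0 for $v$. So $\mu^{-m}\Delta\ge1-4\tau(D)\ge\frac12$.

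Suppose instead that $\bar v=\bar u(\cdot+j)$. The least period of $\bar u$ does not divide $j$. Hence some prime power $q\le2Q$ divides that period and does not divide $j$. Take $\varphi$ from Lemma 5 for this $q$.

Give the value $e^{i\varphi s}$ to a regular central word whose extension is $\bar u(\cdot+s)$, and 0 to all other words. This is well defined because $q$ divides the least period. On $|s|<D$ it yields $e^{i\varphi s}$ for $u$ and $e^{i\varphi(s+j)}$ for $v$. By (3), for large $m$,
$$|\Delta|\ge|1-e^{i\varphi j}|\,\hat\nu(\varphi)^m-4\mu^m\tau(D)\ge\Big(\frac2Q-\frac4m\Big)\rho^m\ge\frac{4\rho^m}m .$$
The positive and negative parts of the real and imaginary parts are four tests. One of them achieves at least a quarter of this bound.

*Case 4: $D>2Q$ and $\tau(D)>(\rho/\mu)^m/m$.* The argument uses only (3) and is symmetric under reflection and exchange of the rows. We may thus assume that $U_D$ is irregular. The first $4Q$ letters of $U_D$ and of $V_D$ lie in $I$. Since $\bar u\ne\bar v$, (F4) gives $V_D\ne U_D$.

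Let the test at $s$ indicate whether the word $U_D$ occurs centered somewhere in $[s,s+Q]$. Consider $|s|<D$. For $u$ the test equals 1 whenever $s\ge D-Q$. For $v$ it can equal 1 only if $s\ge D-Q+1$, because $U_D$ has no occurrence in $v$ centered in $(-D,D]$. By (3) and Lemma 8,
$$\mu^{-m}\Delta\ge G(D-Q)-4\tau(D)\ge\tau(D)>(\rho/\mu)^m/m .\qquad∎$$

**Proof of Lemma 7.** Let $\bar h$ be $g+h$ extended by zero. By (F5) there are $\xi_{-R},\dots,\xi_R\in[0,1]$ such that the horizontal filter output $k(p)=\sum_s\xi_s\bar h(p+s)$ satisfies
$$|k(p)-k(p')|\ge\mathrm{dist}_{h,g}(p,p')/N^2$$
for all pixels $p,p'$.

Three channels compute $k$ in $R+1$ layers. The first layer produces $(\bar h,\bar h,\xi_0\bar h)$. Each later layer shifts the first channel left, shifts the second right, and adds the next two terms of the sum to the third. All values are nonnegative, and each layer has weight norm at most 3.

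Now $y$ is an $N^2$-Lipschitz function of $k$. Let $k_1<k_2<\cdots$ be the values of $k$, and let $y_1$ be the value of $y$ at $k_1$. Piecewise linear interpolation gives
$$y=y_1+\sum_i\lambda_i\sigma(k-k_i),\qquad|\lambda_i|\le2N^2 .$$
This takes two more layers, with weight norms at most $\sqrt N$ and $3N^{5/2}$.

Divide the weights of each layer by the stated bound, and divide its biases by the product of the bounds up to that layer. The result is a unit network with output $y/\Gamma$. Since every bound is at least 1, no bias grows. ∎

**Proof of Lemma 8.** We may assume $D\le4m$, since otherwise $\tau(D)=0$. Put $j=D-Q$, $k=\lceil8\sqrt m\rceil$ and $m'=m-k$. For large $m$ we have $Q<j<4m'$.

Choose $\lambda>0$ so that the step distribution tilted by $e^{\lambda s}$ has mean $j/m'$, and let $\Psi=\mathbb Ee^{\lambda X_1}\le e^{4\lambda}$. The derivative of the tilted mean is the tilted variance, which is at most 16. Hence $\lambda\ge Q/(16m)$.

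By Chebyshev's inequality, the tilted walk satisfies $|X_{m'}-j|\le k$ with probability at least $3/4$. From such a point, $k$ steps in $\{-1,0,1\}$ reach $j$, and each has probability at least $\alpha/\mu$. Undoing the tilt gives
$$G(j)\ge\tfrac34(\alpha/\mu)^k\,\Psi^{m'}e^{-\lambda(j+k)} .$$
Doob's inequality and symmetry give $\tau(D)\le2\Psi^me^{-\lambda D}$. Therefore
$$\frac{G(j)}{\tau(D)}\ge\tfrac38(\alpha/\mu)^ke^{\lambda(Q-5k)}\ge\exp\big(m^{3/5}/32-O(\sqrt m)\big).$$
This exceeds 5 for large $m$, uniformly in $D$. ∎

## E Proof of Theorem 3

We use the notation of Appendix B. For an integer $J$, let $\hat x$ be an anchored image containing a tile of every pattern with values in $\{0,1/J,\dots,1\}$. Any side of at least
$$\big((K-1)L+K\big)\Big\lceil\sqrt{(J+1)^d+2}\Big\rceil$$
is sufficient.

Let $\theta$ be an interpolant of cost at most $L$. By the AM–GM inequality, $F$ has Lipschitz constant at most $\prod_\ell K\|W_\ell\|\le K^L$. It fixes every grid pattern, and each $u\in[0,1]^d$ is within Euclidean distance $K/(2J)$ of one. Hence
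$$\|F(u)-u\|_\infty\le t:=K^{L+1}/J\qquad\text{on }[0,1]^d .$$

If $t\le1/4$, then (F1) and (F2) give $V(\theta)\ge(1-2t)^d\ge e^{-4dt}$. Put $\beta=\sqrt{8dt}$. Some $J=(K^L/\varepsilon)^{O(1)}$ ensures that $t\le1/4$, that $\beta\le1/L$, and that the bound in Lemma 1 is at most $\varepsilon$. The required side is then $(K^L/\varepsilon)^{O(K^2)}$. ∎
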